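# A Universal Temporal Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Structural Equation Models (TSEMs) are known to be Turing complete. We ask whether one fixed TSEM can reproduce the counterfactual behaviour of the others. Call a countable TSEM *bounded* if its ranges and domains have bounded size, and all but finitely many of its variables are deterministic and have boundedly many children. We construct a single bounded Boolean TSEM that simulates every bounded TSEM under every intervention. The simulated model is selected by the initial configuration alone. Each of its variables is encoded in a fixed finite cluster of variables, and time is rescaled by a constant that depends on the model.

For this notion of simulation the result is sharp. Dropping any one of the four restrictions leaves a class with no universal member, and the clusters cannot have bounded size. Universality also depends on geometry. A universal model can be wired on a product of two trees, but not on the product of a bounded-degree hyperbolic graph and a graph of subexponential growth. This excludes tapes, grids and trees. The construction also gives one cellular automaton, on a product of two free groups, that simulates each cellular automaton on each finitely generated group with constant slowdown.

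## 1 Introduction

Temporal Structural Equation Models [Gladyshev et al., 2025] describe how variables evolve and how they would have evolved under interventions. Gladyshev, Alechina and Logan [2026] proposed them as a model of computation. They built a *causal calculator* for each linear bounded automaton and each Turing machine, and asked when models with different architectures behave alike under interventions.

The classical answer to such questions is a universal machine. However, the calculator of a universal Turing machine only promises to reproduce what other machines accept. A *causally* universal model should contain counterparts of the variables of any other model, keep them up to date, and respond correctly when they are intervened on. This is the kind of implementation studied under the name of causal abstraction [Rubenstein et al., 2017; Beckers and Halpern, 2019; Geiger et al., 2025].

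The obstacle is the wiring. There are continuum many infinite dependency graphs of bounded degree, and no bounded-degree graph contains them all with bounded stretch. Long connections cannot simply be routed, because an intervention must affect its children at the next step. We overcome this by representing each variable by finitely many exact copies, arranged so that every copy has copies of its parents next to it.

The closest earlier construction is the universal parallel computer of Meyer auf der Heide [1986], extended by Meyer auf der Heide and Wanka [1989]. It uses redundant copies to simulate finite bounded-degree networks with constant slowdown. The copies fall out of date and are refreshed in routing phases whose length grows with the network. It therefore does not give step-by-step simulation under interventions, or simulation of infinite networks. In intrinsic universality for automata networks [Ríos-Wilson and Theyssier, 2022] and graph dynamics [Martiel and Martin, 2013], the simulating graph may depend on the simulated system. Ibeling and Icard [2019] match computable causal models with programs, without fixing a wiring or a time scale.

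Our contributions are the following.

1. We define simulation under interventions in Section 2, and construct universal models of size $O(n^{1+\varepsilon})$ for deterministic Boolean models with $n$ variables and at most two parents per variable in Section 3.
2. We prove that one bounded TSEM simulates all bounded TSEMs in Section 4.
3. We show that a product of two trees supports such a model, while many Turing complete architectures do not, in Section 5.
4. We prove that none of the four restrictions defining boundedness can be dropped on its own in Section 6.

## 2 Temporal Causal Models

We recall the framework of Gladyshev, Alechina and Logan [2026]. Logarithms are to base 2.

**Definition 1 (TSEM).** A TSEM $\mathcal M$ has a finite or countable set $\mathcal V$ of variables. Each $Y\in\mathcal V$ has a finite range $\mathcal R(Y)$, a finite domain $\mathcal D(Y)\subseteq\mathcal V$, and an equation $\mathcal F_Y$ mapping assignments of $\mathcal D(Y)$ to non-empty subsets of $\mathcal R(Y)$. The variable is *deterministic* if these subsets are singletons.

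The members of $\mathcal D(Y)$ are the *parents* of $Y$, and $Y$ is their *child*. Paths are directed from parents to children.

An *intervention* $I$ is a consistent set of assignments $X^t\leftarrow x$. A *run* from a configuration $v$ under $I$ is a sequence $v_0,v_1,\dots$ in which $v_t(X)=x$ whenever $I$ contains $X^t\leftarrow x$. All other values satisfy $v_0(X)=v(X)$ and $v_{t+1}(X)\in\mathcal F_X(v_t|_{\mathcal D(X)})$. Runs are thus the branches of the computation tree.

**Definition 2 (Bounded model).** A TSEM is *bounded* if, for some $h$:

- **(B1)** all ranges have size at most $h$;
- **(B2)** all domains have size at most $h$;
- **(B3)** all but finitely many variables have at most $h$ children;
- **(B4)** all but finitely many variables are deterministic.

It is *local* if (B3) and (B4) hold without exceptions.

All the causal calculators of Gladyshev, Alechina and Logan are bounded, once blocked machines are given a rejecting sink state. Their only exceptional variables hold the state and the symbol at the head. Cellular automata on finitely generated groups are local. A bounded model need not be homogeneous or computable.

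**Definition 3 (Simulation).** $(\mathcal U,u)$ *simulates* $(\mathcal M,v)$ with *delay* $k\ge1$ if each variable $X$ of $\mathcal M$ has a finite *cluster* $B_X$ of variables of $\mathcal U$, and an injective code $e_X$ from $\mathcal R(X)$ to assignments of $B_X$, with the following properties. The clusters are pairwise disjoint. For every intervention $I$, let $e(I)$ replace each $X^t\leftarrow x$ by $B_X^{kt}\leftarrow e_X(x)$. Then:

1. in every run of $(\mathcal U,u)$ under $e(I)$, every cluster holds a code word at steps $0,k,2k,\dots$;
2. the sequences obtained by decoding these steps are exactly the runs of $(\mathcal M,v)$ under $I$.

We say that $\mathcal U$ simulates $\mathcal M$ if this holds for every $v$ and a suitable $u$. It is *universal* for a class if it simulates every member.

Simulations compose, and their delays multiply. Definition 3 combines the clusters of constructive abstraction [Beckers and Halpern, 2019] with the time rescaling of Gladyshev et al. [2025]. All our results, positive and negative, refer to this definition.

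Call a TSEM *simple* if it is Boolean, its domains have size at most two, and its variables are of three kinds:

- one *coin*, which has no parents and takes either value at each step;
- one deterministic *bus*;
- *ordinary* variables, which are deterministic and have at most two children.

**Lemma 1.** *Every bounded $\mathcal M$ is simulated by a simple model, with a delay depending only on $\mathcal M$. If $\mathcal M$ is local with bound $h$, the coin and bus can be omitted. In that case the delay, and the number of new variables per variable of $\mathcal M$, are bounded in terms of $h$ alone.*

The proof is a routine circuit construction, given in the Technical Appendix.

Our universal models share one design. A *wiring* is a set of *cells*, each with a finite non-empty list of *neighbours*. Its *programmable model* has a Boolean value variable and a program variable for each cell. The program variable keeps its initial value, which names two neighbours and a binary Boolean function. The next value of the cell is that function of the values of those neighbours.

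**Definition 4 (Cover).** A *cover* of $\mathcal M$ in a wiring is a set $W$ of cells with a surjective, finite-to-one labelling $\ell:W\to\mathcal V$ such that, for each $c\in W$ and each parent $X$ of $\ell(c)$, some neighbour of $c$ has label $X$.

The next lemma is the standard lifting property of graph coverings and fibrations [Angluin, 1980; Boldi and Vigna, 2002], with interventions added.

**Lemma 2.** *Let $\mathcal M$ be deterministic and Boolean, with domains of size at most two. If a wiring contains a cover of $\mathcal M$, its programmable model simulates $\mathcal M$ with delay 1. The same holds if $\mathcal M$ has a coin that labels a single cell, and that cell is made a coin.*

*Proof.* Program each $c\in W$ to apply the equation of $\ell(c)$ to neighbours labelled by the parents of $\ell(c)$. Let $B_X$ consist of the value variables of $\ell^{-1}(X)$, let $e_X(x)=(x,\dots,x)$, and initialise $B_X$ to $e_X(v(X))$. Match the choices of the two coins, if present.

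By induction on time, each $c\in W$ holds the value of $\ell(c)$. Indeed, either both are set by the intervention, or both apply the same function to equal arguments. Cells outside $W$ are never used by cells in $W$. ∎

## 3 Encoding Finite Models

We begin with finite models, where the issue is to make the delay independent of the number of variables.

It helps to read the dependency graph as an automaton. For a variable $x$, write $x\cdot1$ and $x\cdot2$ for its parents. Put $x\cdot j=x$ if the $j$th parent is missing, put $x\cdot0=x$, and extend the notation to words. A cover must follow this automaton in real time, with a bounded number of moves available per letter, and the current cell must always identify the current state.

Our cells will remember the recent letters, together with one colour for each recent state. The idea of identifying states from a window of colours is reminiscent of Krieger's [1982] embedding theorem.

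**Theorem 1.** *For every $\varepsilon>0$ there is a $k$ such that, for every $n\ge2$, one TSEM with $O_\varepsilon(n^{1+\varepsilon})$ variables simulates, with delay $k$, all deterministic Boolean TSEMs with $n$ variables and domains of size at most two. It is itself deterministic and Boolean, with domains of size at most two.*

*Proof.* Fix an integer $K\ge4$ and put
$$r=\left\lceil\frac{(K+1)\log n}{K\log K-3}\right\rceil .$$
The cells are triples $(p,\sigma,l)$, where $p\in\mathbb Z_r$, $\sigma\in(\{0,1,2\}\times[K])^r$ and $l\in[K]$. The neighbours of such a cell are all $(p+1,\sigma',l')$ in which $\sigma'$ is obtained from $\sigma$ by deleting the first symbol and appending one.

Given $\mathcal M$, choose independent uniform colours $\chi_i(x)\in[K]$ for $i\in\mathbb Z_r$ and $x\in\mathcal V$. For $w\in\{0,1,2\}^r$, the triple $(p,x,w)$ has *endpoint* $x\cdot w$ and *signature* $(p,\sigma)$, where
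$$\sigma_i=\bigl(w_i,\ \chi_{p+i}(x\cdot w_1\cdots w_i)\bigr).$$

Consider $K+1$ triples with the same $p$ and $w$ but distinct endpoints. They visit distinct variables at every position, since walks that meet stay together. Their signatures therefore all agree with probability $K^{-Kr}$. Since
$$r\,3^r\,n^{K+1}K^{-Kr}<8^r\,n^{K+1}K^{-Kr}\le1,$$
some colouring gives each signature at most $K$ endpoints. Assign these endpoints distinct values of $l$, and label the resulting cells by them.

Every variable $x$ is a label, because it is the endpoint of $(0,x,0^r)$. Suppose a labelled cell arises from $(p,x,w)$, and let $j\in\{1,2\}$. The triple $(p+1,\,x\cdot w_1,\,w_2\cdots w_rj)$ gives a neighbouring cell labelled $x\cdot wj$. Hence we have a cover.

The number of cells is $rK(3K)^r=O_K(n^\theta\log n)$, where
$$\theta=\frac{(K+1)\log(3K)}{K\log K-3}.$$
Choose $K$ so that $\theta<1+\varepsilon$. The programmable model is local, with a bound depending only on $K$. Apply Lemmas 2 and 1. ∎

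## 4 Encoding Countable Models

For infinite models no fixed window identifies a variable. Remembering the entire history would do so, but could give a variable infinitely many copies. A single intervention would then become infinite.

We instead let a cell hold two stacks. One contains the name of a recently visited variable and the letters read since that visit. While it is in use, a fresh description is written on the other stack, and the old one is then erased. This resembles global rebuilding of data structures [Overmars, 1983]. The lengths of names must vary slowly enough for the rebuilding to keep up along every walk.

Let $\Sigma$ consist of pairs $(j,s)$, where $j\in\{0,1,2\}$ and $s$ is a blank, an element of $[5^4]$, or a marked element of $[5^4]$.

**Definition 5 (Two-stack calculator).** The *ordinary cells* are triples $(b,\alpha_0,\alpha_1)\in\{0,1\}\times\Sigma^*\times\Sigma^*$. We call $\alpha_b$ the *active* stack. There is also a bus cell and a coin cell.

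- The neighbours of an ordinary cell are the bus, the coin, and all ordinary cells obtained by at most seven push or pop operations on each stack, with either value of $b$.
- The neighbours of the bus are itself, the coin, and the ordinary cells whose stacks have height at most one.

The *two-stack calculator* $\mathcal U_0$ is the programmable model of this wiring, with the coin cell made a coin.

The model $\mathcal U_0$ is bounded, its exceptional variables being the values of the bus and the coin.

**Lemma 3.** *The two-stack wiring contains a cover of every simple model, in which the bus and the coin label only their own cells.*

*Proof.* We first cover the ordinary variables. Here $x\cdot j$ denotes the $j$th parent of $x$ if that parent exists and is ordinary, and denotes $x$ otherwise. Again $x\cdot 0=x$.

**Names.** Enumerate the ordinary variables as $x_1,x_2,\dots$, starting with the ordinary parents of the bus. Their undirected dependency graph has degree at most four. Using distance in this graph, define
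$$\rho(x)=\min_i\bigl(i+\operatorname{dist}(x,x_i)\bigr),\qquad r(x)=\lceil\rho(x)/4\rceil .$$
Then $\rho$ is finite and positive, and $|\rho(x\cdot j)-\rho(x)|\le1$. Moreover,
$$|\{x:\rho(x)\le s\}|\le\sum_{i=1}^{s}5^{s-i}<5^s .$$
We can therefore give each $x$ a distinct *name* of length $r(x)$ over $[5^4]$. Mark the last symbol of each name.

Name lengths vary slowly in the following sense:
$$z=y\cdot w,\quad |w|\le2r(y)\quad\Longrightarrow\quad r(y)\le3r(z).\tag{1}$$
Indeed, $4r(z)\ge\rho(z)\ge\rho(y)-2r(y)\ge2r(y)-3$. As $r(y)$ is an integer, $r(y)\le2r(z)+1\le3r(z)$.

**Records.** For $|w|\ge r(x)$, the *record* $[x,w]\in\Sigma^{|w|}$ has $w$ in its first components, and the name of $x$ followed by blanks in its second components. It determines $x$ and $w$, and hence its *value* $x\cdot w$.

A *start cell for $y$* has an empty inactive stack, and an active stack holding a record of value $y$ and height at most $6r(y)$. Every $y$ has a start cell, given by the record $[y,0^{r(y)}]$.

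**Rounds.** From a start cell for $y$, a *round* reads any $2r$ letters, where $r=r(y)$, as follows.

1. Each of the first $r$ letters is pushed on both stacks. It is paired with a blank on the active stack, and with the next symbol of the name of $y$ on the other. With the $r$th letter, the other stack becomes a record and is made active.
2. Each of the last $r$ letters is pushed on the active stack, paired with a blank. At the same time seven symbols are popped from the inactive stack, or all of them if fewer remain.

Each letter leads to a neighbouring cell. After a prefix $w$ has been read, the active stack is a record of value $y\cdot w$.

The old stack has height at most $7r$ after the first phase, so the second phase empties it. If the final value is $z$, the new stack has height $2r\le6r(z)$ by (1). Thus every round ends in a start cell.

**The cover.** Let $W$ be the set of cells occurring in rounds from start cells. Label each by the value of its active stack. This is well defined, because the label depends only on the cell. Every ordinary variable is a label.

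Each $c\in W$ occurs in some round with a letter still to be read, since the end of a round starts another. Reading $j$ leads to a neighbour in $W$ labelled $\ell(c)\cdot j$.

If a cell labelled $z$ occurs in a round from a start cell for $y$, its stacks have height at most $7r(y)\le21r(z)$ by (1). So only finitely many cells have label $z$.

Finally, add the bus and coin cells with their own labels. They are neighbours of every ordinary cell and of the bus. An ordinary parent $y$ of the bus has $\rho(y)\le2$, so $r(y)=1$. It therefore has a start cell of height one, which is a neighbour of the bus. ∎

Our main result follows.

**Theorem 2.** *There is a simple TSEM $\mathcal U$, with computable domains and equations, that simulates every bounded TSEM $\mathcal M$. The delay, clusters and codes depend only on $\mathcal M$, as does the initial configuration of $\mathcal U$ outside the clusters.*

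*Proof.* By Lemma 1, a simple model $\mathcal M'$ simulates $\mathcal M$. By Lemmas 3 and 2, $\mathcal U_0$ simulates $\mathcal M'$. Apply Lemma 1 once more, to the fixed bounded model $\mathcal U_0$, and call the result $\mathcal U$. Both $\mathcal U_0$ and this last transformation are explicit. In each of the three simulations, the simulated initial configuration is used only to initialise the clusters. ∎

Without the bus and the coin, the construction can be made homogeneous. Let $F_2$ be the free group on two generators.

**Corollary 1.** *One cellular automaton on $F_2\times F_2$ simulates every local TSEM. In particular, it simulates every cellular automaton on every finitely generated group.*

*Proof.* Encode the symbols of $\Sigma$ by distinct positive words of equal length in the generators. Encode the two stacks in the two factors, and append one generator to the first factor to record $b$. This map is injective. Images of neighbouring cells differ by right multiplication by an element of a fixed finite set $A$.

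Let each site hold a bit and an unchanging program, consisting of two elements of $A$ and a Boolean function. This defines a cellular automaton. Lemmas 1–3 apply with the coin and bus omitted. The code word for a value now also lists the programs of the sites in the cluster. ∎

## 5 Universal Architectures

We next ask which graphs can carry a universal model. A map between graphs is *regular* if its fibres have bounded size and it sends adjacent vertices to vertices at bounded distance [Benjamini et al., 2012]. Regular maps compose.

**Definition 6 (Architecture).** A TSEM is *wired on* a graph $\Gamma$ if, after deleting finitely many variables, its undirected dependency graph has a regular map into $\Gamma$. The graph is *universal* if some bounded TSEM wired on it is universal for bounded TSEMs.

Let $T$ be the infinite rooted binary tree. Encoding stack symbols in binary shows that $\mathcal U_0$ is wired on $T\times T$. The Turing machine calculators are wired on $\mathbb Z$.

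For negative results we need a converse to Lemma 2. In an *OR-model*, each variable is the disjunction of its parents, and all variables start at 0. Given a simulation, call $c\in B_X$ *informative* if $e_X(0)$ and $e_X(1)$ differ at $c$. Every cluster of a Boolean variable has an informative member.

Write $P_s(c)$ for the finite set of variables with a path of length $s$ to $c$. In the absence of later interventions, the possible values of $c$ at step $s$ depend only on the values of $P_s(c)$ at step 0.

**Lemma 4.** *Suppose a TSEM simulates an OR-model with delay $k$. If $X$ is a parent of $Y$ and $c\in B_Y$ is informative, then $P_k(c)$ contains an informative member of $B_X$.*

*Proof.* Compare the empty intervention with $X^0\leftarrow1$. They force different values of $Y$ at step 1, and hence of $c$ at step $k$. The two simulating configurations at step 0 differ exactly on the informative members of $B_X$. ∎

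For a connected graph with metric $d$, put
$$(p\mid q)_z=\tfrac12\bigl(d(z,p)+d(z,q)-d(p,q)\bigr).$$
The graph is *hyperbolic* if, for some $\delta$ and all $p,q,o,z$,
$$(p\mid q)_z\ge\min\{(p\mid o)_z,(q\mid o)_z\}-\delta.\tag{2}$$
We use the standard consequence that $z$ lies within $(p\mid o)_z+C$ of any geodesic from $p$ to $o$, where $C$ depends only on $\delta$ [Bridson and Haefliger, 1999, III.H.1]. A graph has *subexponential growth* if its balls of radius $t$ have $2^{o(t)}$ vertices, uniformly in the centre.

**Theorem 3.**

*(a) If $T\times T$ has a regular map into $\Gamma$, then $\Gamma$ is universal.*

*(b) Let $\Gamma_1$ be hyperbolic and of bounded degree, and let $\Gamma_2$ have subexponential growth. There is a local model that no TSEM wired on $\Gamma_1\times\Gamma_2$ simulates.*

*Proof.* Part (a) follows by wiring $\mathcal U_0$ on $\Gamma$.

For (b), consider the OR-model with one component for each $g\ge1$. The variables of that component are the words in $\{1,2\}^g$, and the parents of $w_1\cdots w_g$ are $w_2\cdots w_g1$ and $w_2\cdots w_g2$. This model is local. Suppose that a model wired on $\Gamma_1\times\Gamma_2$ simulates it with delay $k$.

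**A stationary walk.** Only finitely many variables have a path of length at most $k$ to a deleted variable. For all large $g$, the clusters of component $g$ contain none of them. Let $H$ be the finite set of informative variables in these clusters.

By Lemma 4, for each $c\in H$ and $j\in\{1,2\}$ we can choose $c\cdot j\in H\cap P_k(c)$ in the cluster of the $j$th parent. The connecting path avoids the deleted variables. So the images of $c$ and $c\cdot j$ are at distance at most $\lambda$, for some $\lambda\ge1$ independent of $g$. For $t\le g$, the $2^t$ variables $c\cdot w$ with $|w|=t$ are distinct, because they lie in distinct clusters.

Reading independent uniform letters defines a Markov chain $(c_t)$ on $H$. Start it in a stationary distribution. Let $x_t$ be the $\Gamma_1$-coordinate of the image of $c_t$, and put
$$L(t)=\mathbb E\,d(x_0,x_t)\le\lambda t .$$
Fix a vertex $o$ of $\Gamma_1$, and for $t\le g$ put
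$$a=(x_0\mid o)_{x_t},\qquad b=(x_{2t}\mid o)_{x_t}.$$
Both lie in $[0,\lambda t]$. By stationarity, $\mathbb E\,d(o,x_s)$ is independent of $s$, so
$$\mathbb Ea=\mathbb Eb=L(t)/2.\tag{3}$$

**The quantity $a$ is usually large.** Let $\Delta\ge1$ bound the degrees of $\Gamma_1$, and define $\varepsilon$ by $(\Delta+1)^\varepsilon=\sqrt2$. Condition on $c_0$, and fix a geodesic from $x_0$ to $o$.

If $a\le\varepsilon t$, then $x_t$ lies within $\varepsilon t+C$ of one of the first $(\lambda+\varepsilon)t+C+1$ vertices of this geodesic. That leaves at most $2^{t/2+o(t)}$ possibilities for $x_t$. The $\Gamma_2$-coordinate has $2^{o(t)}$ possibilities, and the fibres are bounded. But $c_t$ is uniform on $2^t$ variables. Hence
$$\Pr(a\le\varepsilon t)\le\eta(t),$$
where $\eta(t)=2^{-t/2+o(t)}$ does not depend on $g$.

**The speed drops at every scale.** By (3), $\mathbb Eb\ge\varepsilon t(1-\eta(t))$. When $a>\varepsilon t$, we have $\min\{a,b\}\ge(\varepsilon/\lambda)b$. Using (2), we obtain
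$$L(t)-\tfrac12L(2t)=\mathbb E\,(x_0\mid x_{2t})_{x_t}\ge\frac\varepsilon\lambda\bigl(\mathbb Eb-\eta(t)\lambda t\bigr)-\delta\ge\frac{\varepsilon^2t}{2\lambda}$$
for $t_0\le t\le g$, with $t_0$ independent of $g$. Thus
$$\frac{L(2t)}{2t}\le\frac{L(t)}t-\frac{\varepsilon^2}{2\lambda}.$$
The ratio $L(t)/t$ always lies in $[0,\lambda]$. For large $g$ we can double $t$ more than $2\lambda^2/\varepsilon^2$ times, which is a contradiction. ∎

The proof is a finite-scale relative of the principle that walks of positive speed in hyperbolic spaces follow geodesics [Kaimanovich, 2000]. It places no bound on the ranges of the simulating model. In particular, no Turing machine calculator is universal in our sense. Neither is any cellular automaton on $\mathbb Z^d$, on a regular tree, or on a hyperbolic group.

The two parts of Theorem 3 give a complete answer for two natural families. Call a finitely generated group universal if its Cayley graph is universal.

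**Corollary 2.**

*(a) A finite direct product of finitely generated groups, each hyperbolic or of subexponential growth, is universal if and only if at least two factors have exponential growth.*

*(b) A cocompact lattice in a connected semisimple Lie group with finite centre is universal if and only if the real rank is at least two.*

*Proof.* (a) A hyperbolic group of exponential growth contains $F_2$. Two such factors therefore give a regular map from $T\times T$. Otherwise Theorem 3(b) applies.

(b) The lattice is quasi-isometric to the associated symmetric space. In rank at most one it is hyperbolic. A symmetric space of non-compact type and rank $n$ contains a quasi-isometrically embedded product of $n$ hyperbolic planes [Bensaid and Nguyen, 2024, extending Fisher and Whyte, 2018]. The tree $T$ embeds quasi-isometrically in the hyperbolic plane, and quasi-isometric embeddings between bounded-degree graphs are regular. So Theorem 3(a) applies when $n\ge2$. ∎

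Hume, Mackay and Tessera [2022] found a related dichotomy for regular maps between groups. A simulation need not give a regular map from the simulated model, so obstructions to such maps do not directly yield Theorem 3(b).

## 6 Limits of Universality

We now show that the copies in Theorem 2 are necessary, as is each restriction in Definition 2. The counting in part (a) is in the spirit of Meyer auf der Heide [1983].

**Theorem 4.**

*(a) No TSEM satisfying (B2) simulates every local model with clusters of bounded size, even if the bound and the delay may depend on that model.*

*(b) For each of (B1)–(B4), the class of countable TSEMs satisfying the other three conditions has no universal member.*

*Proof.* Fix a candidate $\mathcal U$. In each case we build a model with Boolean variables $Z_1,Z_2,\dots$, where $Z_i$ is the disjunction of $Z_{i+1}$ and the output $G_i$ of a finite gadget. All variables start at 0.

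Any simulation has a delay $k$ and an informative variable $c\in B_{Z_1}$. There are countably many possibilities, and gadget $i$ will exclude the $i$th. When the domains of $\mathcal U$ have size at most $h$, we write $K=h^k$. This bounds the size of every set $P_k(\cdot)$.

**Part (a).** List all triples $(c,k,m)$, each infinitely often. Gadget $i$ is an OR-model on $\mathbb Z_n$ with output $0$. The parents of $x$ are $x\cdot1=x+1$ and $x\cdot2=\pi(x)$, for a permutation $\pi$ to be chosen.

Suppose a simulation uses the $i$th pair $(c,k)$, and each cluster of this gadget has at most $m$ informative members. Lemma 4 gives an informative member of $B_0$ in $P_{ki}(c)$. Starting there, repeatedly choose informative representatives of the two parents. Mark those lying in $B_0$. The result is an automaton with at most $mn$ states that accepts exactly the words $w$ with $0\cdot w=0$.

This automaton determines $\pi$, since for $0\le x,y<n$ it accepts $1^x\,2\,1^{n-y}$ exactly when $\pi(x)=y$. To describe it, give its initial state and then, in breadth-first order, the two choices and the mark of each state. There are at most $K^i(2K^2)^{mn}$ descriptions. Choose $n$ so that $n!$ is larger, and choose a $\pi$ with no description.

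The resulting model $\mathcal M^*$ is local. In every simulation of it by $\mathcal U$, and for every $m$, infinitely many clusters have more than $m$ informative members. This proves (a).

**Dropping (B1).** List the pairs $(c,k)$. Give $G_i$ two parents $A_i,A_i'$ with range $\{0,\dots,q\}$ and constant equation 0. Let $G_i$ test whether they are equal and non-zero. Choose $q$ larger than the number of assignments to $P_{k(i+1)}(c)$.

Two distinct non-zero values $a,a'$ of $A_i$ then have codes that agree on this set. Consider the interventions setting $(A_i,A_i')$ to $(a,a)$ and to $(a',a)$ at step 0. They give $c$ the same possible values at step $k(i+1)$. But they force different values of $Z_1$ at step $i+1$.

**Dropping (B2).** List the pairs $(c,k)$. Let $G_i$ be the disjunction of more than $|P_{k(i+1)}(c)|$ new variables. By Lemma 4, this set would have to meet all of their disjoint clusters.

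**Dropping (B3).** Add variables $H_1,H_2,\dots$ with constant equation 0, shared by all gadgets. List all choices of $c$, $k$, and disjoint finite clusters for $H_1,\dots,H_q$, where $q=K^4+1$. This list is countable.

Gadget $i$ is a complete binary tree of disjunctions with $n\ge i$ leaves. Each leaf has one parent among $H_1,\dots,H_q$. Apply Lemma 4 along the $i$ edges between $Z_1$ and $G_i$, along the tree edges, and along the edges into the leaves. There are at most $K^{i+3n}$ possible outcomes. Given the listed clusters, each outcome determines the parents of all leaves. Since $q^n>K^{i+3n}$, some choice of parents is impossible, and we use that choice.

**Dropping (B4).** Here $\mathcal U$ satisfies (B1)–(B3) with some bound $h$. Give each variable $X$ of $\mathcal M^*$ a private Boolean parent $N_X$ with constant equation 0. If $N_X=1$, the next value of $X$ is arbitrary. Otherwise $X$ follows its old equation. A simulation of this model also simulates $\mathcal M^*$.

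Represent the nondeterminism of $\mathcal U$ by a free *selector* in $[h]$ for each variable and step. Let $E$ be the finite set of variables with more than $h$ children. Their values up to step $k$ are determined by the step-0 configuration and a fixed finite set of selectors. Let $Q$ be the number of assignments to those selectors.

Take any finite set $A$ of variables of $\mathcal M^*$, and intervene with $N_X^0\leftarrow1$ for all $X\in A$. All $2^{|A|}$ patterns must be possible on their clusters at step $k$. One of the $Q$ assignments leaves at least $2^{|A|}/Q$ patterns possible. Fix it. All but at most $\log Q$ members of $A$ can then still take both values.

For such an $X$, changing some single remaining selector can change the decoded value of $X$. It then changes every informative member of $B_X$. The change cannot propagate through $E$, whose values are fixed, so it affects at most $h^k$ variables at step $k$.

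Since $A$ was arbitrary, at most $\log Q$ clusters of $\mathcal M^*$ have more than $h^k$ informative members. This contradicts the property of $\mathcal M^*$ proved in (a). ∎

## 7 Potential Applications

Theorem 2 allows counterfactual questions about any bounded model to be asked in one fixed model. The but-for causes of Gladyshev, Alechina and Logan [2026] are defined by the values that occur on runs under interventions. Definition 3 therefore preserves them in both directions, provided each cluster is treated as one variable ranging over its code words.

The same authors introduce *structure interventions*, which permanently rewrite an entry of an equation. They observe that finitely many value interventions on the same model cannot in general express them. In the universal model this distinction disappears.

**Corollary 3.** *Every bounded $\mathcal M$ has a simulation by $\mathcal U$ in which each atomic structure intervention is also implemented by a finite value intervention at a single step.*

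*Proof.* For each $Y$ and each assignment $\vec x$ to its parents, add a variable $T_{Y,\vec x}$ with range $\mathcal R(Y)\cup\{\bot\}$. It starts at $\bot$ and keeps its value. On input $\vec x$, let $Y$ use its old equation if $T_{Y,\vec x}=\bot$, and copy $T_{Y,\vec x}$ otherwise. Rewriting this entry to $y$ at step $t$ is now the intervention $T_{Y,\vec x}^t\leftarrow y$. The new model is bounded, so Theorem 2 applies. ∎

Theorem 4(a) also bears on the search for causal abstractions. Any universal system with bounded domains must represent some variables by arbitrarily large clusters. A search restricted to clusters of bounded size will miss some of the models that it implements.

## 8 Discussion and Future Work

Bounded temporal causal models have a universal member, and this remains true when simulation must respect every intervention at every step. Such universality is strictly stronger than Turing completeness. A tape suffices for the latter, whereas the former fails on grids and trees and holds on a product of two trees.

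Several questions remain. Theorem 3 does not classify all finitely generated groups, and solvable groups of exponential growth are a natural next case. Our negative results use the requirement that each value have one fixed code word, so abstractions with many encodings per value need a separate analysis. Finally, it would be useful to know which definitions of actual cause beyond the but-for definition are preserved by simulation.

## Technical Appendix

**Proof of Lemma 1.** Let $\mathcal M$ have bound $h\ge2$. Represent each variable by $\beta=\lceil\log h\rceil$ *state bits*, which form its cluster. Let $E$ be the finite set of variables that are nondeterministic or have more than $h$ children. List their state bits as $g_1,\dots,g_\gamma$.

We turn Boolean circuits into TSEMs by making each gate a variable. Copying trees reduce the number of children to two. Chains of copies make all paths from inputs to outputs equally long, and can increase that length as needed. We describe the computation between steps $kt$ and $k(t+1)$, and choose $k$ at the end.

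*Broadcast.* Add a ring of $k\ge\gamma$ variables that circulates a single 1. Delay $g_i$ by $i$ steps, and conjoin it with the ring variable that equals 1 at steps congruent to $i$ modulo $k$. Feed these conjunctions into the bus through a tree of disjunctions whose paths have equal length. For a constant $a\ge1$ independent of $k$, the bus at step $kt+a+i$ then equals $g_i$ at step $kt$, for $1\le i\le\gamma$.

*Collecting inputs.* Give each variable $Y$ of $\mathcal M$ a private shift register fed by the bus. At step $kt+a+\gamma+1$ it holds the values that all the $g_i$ had at step $kt$. The state bits of parents outside $E$ are copied and delayed directly, and each is needed by at most $h$ variables.

If $Y$ is nondeterministic, also give it a shift register fed by the coin. It uses the coin values from $\beta$ of the steps $kt+1,\dots,kt+\gamma$. Different variables use disjoint sets of steps.

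*Updating.* A circuit computes the next state bits of $Y$ from these inputs. For nondeterministic $Y$, choose it so that, for each assignment to the parents, the $2^\beta$ coin patterns give exactly the allowed values. Only finitely many circuits occur. For a sufficiently large common $k$, they can all be padded to deliver their results to the state bits at step $k(t+1)$.

Initialise the state bits to the code of $v$, the ring to its starting position, and everything else to 0. The state bits at step $k(t+1)$ depend only on those at step $kt$ and on fresh coin values. They range over exactly the codes of the permitted successors. Induction on $t$ gives Definition 3, including when clusters are overwritten by interventions.

If $\mathcal M$ is local, then $E$ is empty and the ring, bus and coin are unnecessary. The circuit sizes and the delay can then be chosen in terms of $h$ alone. ∎
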